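# On the optimal use of complex rotations in the Hermitian/skew-Hermitian splitting of indefinite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the numerical range of $A$ misses the origin, the system $Ax=b$ can be rotated by a complex scalar and then solved by Hermitian/skew-Hermitian splitting. We determine what rotations and splittings can achieve without this hypothesis. Let $A$ have singular values in $[\sigma,L]$ and Hermitian part at least $-\delta I$, where $0\le\delta\le L$ and $\kappa=L/\sigma\ge120$. Put $\nu=\max\{1,\delta/\sigma\}$. We consider all methods that reach $A$ through shifted solves with the Hermitian and skew-Hermitian parts of the matrices $e^{-i\theta}A$. They must use a number of solves bounded independently of the order, and tolerate some positive, arbitrarily small, backward error in each solve.

For relative error $\varepsilon\le1/4$ the worst case has a sharp threshold. One round of parallel solves suffices if $\delta<\sigma$. If $\delta\ge\sigma$, then $\Theta(\nu\log(1/\varepsilon))$ rounds are necessary and sufficient, with or without randomization. For $\varepsilon\le1/\kappa$, the optimal total number of solves for deterministic methods is $\Theta(\sqrt{\kappa\nu}\log(1/\varepsilon))$. With random rotations, $\nu e^{O(\sqrt{\log\kappa})}\log(1/\varepsilon)$ solves suffice. In particular, if only $\sigma$ and $L$ are known, no such method improves the worst case of conjugate gradients on the normal equations by more than a constant factor.

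*AMS classification:* Primary 65F10; Secondary 15A60, 65Y20

*Keywords:* Hermitian/skew-Hermitian splitting; Complex extrapolation; Cayley transform; Indefinite matrix; Inner numerical radius; Lower bound

## 1. Introduction and preliminaries

The *Hermitian/skew-Hermitian splitting* (HSS) method of Bai, Golub and Ng [2] alternates two shifted solves, and it converges when the Hermitian part of $A$ is positive definite. Hadjidimos and Tzoumas [8] observed that multiplying the system by a complex scalar changes the splitting. They used this to treat a class of indefinite matrices. A rotation can make $A$ positive definite only if its numerical range $W(A)$ misses the origin. We ask what can be done in general, when the rotation and the shift may change at every step.

All norms are Euclidean or spectral, and $\succeq$ is the semidefinite order.

**Definition 1.1.** For a square complex matrix $A$ and $\theta\in\mathbb R$, let
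$$H_\theta=H_\theta(A)=\tfrac12\left(e^{-i\theta}A+e^{i\theta}A^*\right),\qquad H=H_0,\qquad K=H_{\pi/2}.$$

Then $H_\theta=H\cos\theta+K\sin\theta$, and the splitting of the rotated matrix is $e^{-i\theta}A=H_\theta+iH_{\theta+\pi/2}$. Every half-step of a rotated HSS method is therefore a solve with some $H_\theta+zI$, $z\in\mathbb C$.

**Definition 1.2.** The class $\mathscr A=\mathscr A(\sigma,\delta,L)$ consists of the complex matrices, of all orders, whose singular values lie in $[\sigma,L]$ and which satisfy $H\succeq-\delta I$. We put
$$\kappa=L/\sigma,\qquad \nu=\max\{1,\delta/\sigma\}.$$

If $0\in W(A)$, the least $\delta$ that a preliminary rotation can produce is the distance from $0$ to the boundary of $W(A)$. This is the *inner numerical radius* of Cheng and Higham [4]. For $\delta=L$ the condition on $H$ is void.

**Definition 1.3.** A *query* is a triple $(\theta,g,v)$ consisting of an angle, a function $g:\mathbb R\to\mathbb C$ and a vector. Its *exact answer* is $g(H_\theta)v$. An *$\eta$-admissible answer* is a vector $g(\tilde H)\tilde v$ with
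$$\tilde H=\tilde H^*,\qquad \|\tilde H-H_\theta\|\le\eta\sigma,\qquad \|\tilde v-v\|\le\eta\|v\|.$$

A *rotated splitting method* knows $b$ and the parameters of the problem, and learns about $A$ only through queries. It submits them in *rounds* and may perform any computation between rounds, possibly with random choices. Its total number of queries must be bounded independently of $A$, $b$ and their order.

The method has *accuracy* $\varepsilon$ if there is an $\eta>0$ such that, for all $A\in\mathscr A$, all $b$ and every rule for giving $\eta$-admissible answers, its output $\hat x$ satisfies
$$\|\hat x-x\|\le\varepsilon\|x\|,\qquad x=A^{-1}b,$$
with probability at least $2/3$.

Our lower bounds allow every $g$. Our algorithms use only shifted solves, $g(t)=1/(t+z)$, and products, $g(t)=t$.

**Main Assumption:** $\sigma>0$, $0\le\delta\le L$, $\kappa\ge120$ and $0<\varepsilon\le1/4$.

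**Problem I:** Determine the least number $R$ of rounds of a method of accuracy $\varepsilon$.

**Problem II:** Determine the least total numbers $Q_{\rm det}$ and $Q_{\rm ran}$ of queries of a deterministic and of a randomized method of accuracy $\varepsilon$.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold for the methods of Definition* 1.3 *under the Main Assumption.*

(i) *If $\delta<\sigma$, then $R=1$. If $\delta\ge\sigma$, then*
$$c\,\nu\log(1/\varepsilon)\le R\le C\,\nu\log(1/\varepsilon).$$
*Deterministic methods attain both upper bounds.*

(ii) *If $\varepsilon\le1/\kappa$, then*
$$c\sqrt{\kappa\nu}\,\log(1/\varepsilon)\le Q_{\rm det}\le C\sqrt{\kappa\nu}\,\log(1/\varepsilon).$$
*This lower bound also holds when all answers are exact.*

(iii) *We have $Q_{\rm ran}\le\nu\,e^{C\sqrt{\log\kappa}}\log(1/\varepsilon)$. If $\delta\ge\sigma$, then $Q_{\rm ran}\ge c\,\nu\log(1/\varepsilon)$.*

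So the dividing line for the number of rounds is not the point at which the origin enters $W(A)$. It is reached when the inner numerical radius may equal the smallest singular value. For $\delta=L$, the lower bound in (i) is of order $\kappa\log(1/\varepsilon)$, which conjugate gradients on the normal equations achieve with products alone [7].

For definite systems, the square-root rate is due to [2]. Chen and Wei [3] obtain it with skew-Hermitian solves only, and scalar rotations are also used in [11]. The closest lower bound is that of Dereziński, Epperly and Meyer [5], who show that randomized methods need $\Omega(\kappa\log(1/\varepsilon))$ products with $A$ and $A^T$ to reach relative residual $\varepsilon$. Their hard matrices are symmetric, so one Hermitian solve disposes of them. Woodworth and Srebro [12] prove lower bounds for implicit steps with a fixed finite splitting. We know of no earlier lower bound for the continuum of splittings considered here.

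We borrow three tools: the adversary argument of Nemirovsky and Yudin [9], the random embedding used in [12], and a resolvent form of an identity of An, Liu and Lin [1]. The main new ingredient is Lemma 3.1. It gives a unitary matrix and a square-zero matrix that look alike through all rotated Hermitian parts on an arbitrarily fine grid of angles, although their resolvents differ.

Sections 2 and 3 contain the upper and lower bounds for Problem I. Section 4 solves Problem II for deterministic methods, and Section 5 gives the randomized algorithm. Section 6 collects some remarks.

From now on we scale so that $\sigma=1$. Then $\kappa=L$ and $1\le\nu\le L$. At least one query is always needed, as the pair $A=I$, $A=2I$ shows.

*Note:* Each algorithm below is a finite linear recurrence. Its coefficients do not depend on $A$, and the inverses that occur are bounded uniformly on $\mathscr A$. For small $\eta$, admissible answers therefore change the output by at most $C_1\eta\|b\|\le C_1\eta L\|x\|$, with $C_1$ independent of $A$ and $b$. If the coefficients are random, this holds with a fixed $C_1$ with probability $0.99$. It thus suffices to obtain relative error $\varepsilon/2$ from exact answers, with probability $3/4$ in the randomized case.

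## 2. The solution to Problem I: upper bounds

A definite solve is an average of rotated skew-Hermitian solves. The formula below is the Laplace transform of the identity in [1].

**Lemma 2.1.** *Let $M=\mu I+G+iY$ with $\mu>0$, $G\succeq0$ and $Y=Y^*$. Then*
$$M^{-1}=\int_{\mathbb R}\Gamma(t)\,\frac{dt}{\pi(1+t^2)},\qquad \Gamma(t)=\bigl(\mu I+i(Y+tG)\bigr)^{-1},\qquad\|\Gamma(t)\|\le\frac1\mu. \tag{2.1}$$
*The integral can be approximated in norm, to any tolerance, by a finite sum whose nodes and weights depend only on the tolerance, on $\mu$ and on a bound for $\|G\|$.*

**Proof.** For $\operatorname{Re}u\ge0$ the Hermitian part of $\mu I+uG+iY$ is at least $\mu I$. Its inverse is therefore holomorphic and bounded by $1/\mu$ on the closed right half-plane, and (2.1) is Poisson's formula at $u=1$. The last assertion follows from the bound on $\Gamma$ and from $\|\Gamma(t)-\Gamma(t')\|\le|t-t'|\,\|G\|/\mu^2$. □

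If $M=\alpha A+\beta A^*+\gamma I$, then $Y+tG$ is a known real combination of $H$, $K$ and $I$. Hence each $\Gamma(t)v$ is one shifted solve, and $M^{-1}v$ can be found to any tolerance in one round.

**Theorem 2.1.** *If $\delta<1$, one round suffices.*

**Proof.** The function $F(s)=(A+sI)^{-1}$ is holomorphic for $|s|<1$, with $\|F(s)\|\le1/(1-|s|)$. Fix $\delta<r_1<r<1$ and distinct points $s_1,\dots,s_m\in(\delta,r_1)$. The Blaschke product
$$\psi(s)=\prod_{j=1}^m\frac{r(s-s_j)}{r^2-s_js}$$
has modulus one on $|s|=r$, and $|\psi(0)|\le(r_1/r)^m$. The residue theorem gives
$$\Bigl\|A^{-1}+\sum_{j=1}^m\frac{\psi(0)}{s_j\psi'(s_j)}F(s_j)\Bigr\|=\Bigl\|\frac{\psi(0)}{2\pi i}\oint_{|s|=r}\frac{F(s)}{s\,\psi(s)}\,ds\Bigr\|\le\frac{(r_1/r)^m}{1-r}.$$
The Hermitian part of $A+s_jI$ is at least $(s_j-\delta)I$. By Lemma 2.1, all the vectors $F(s_j)b$ can be approximated in the same round. Choose $m$ and the quadratures so that the total error is at most $\varepsilon\|b\|/(2L)\le\varepsilon\|x\|/2$. □

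We shall use the classical Chebyshev estimate (see [7]). For $0<a<a'$ and $m\ge1$, there is a real polynomial $p_m$ of degree $m-1$ with
$$|1-tp_m(t)|\le\min\Bigl\{1,\ 2\exp\Bigl(-\frac{2m}{1+a'/a}\Bigr)\Bigr\},\qquad a^2\le t\le a'^2. \tag{2.2}$$

**Theorem 2.2.** *For every $\delta$, it suffices to use $2\lceil(1+\nu)\log(8/\varepsilon)\rceil$ rounds.*

**Proof.** Put
$$B=A(A+2\nu I)^{-1}=I-2\nu(A+2\nu I)^{-1}. \tag{2.3}$$
Thus $I-2B$ is the extrapolated Cayley transform of [8] with parameter $1/(2\nu)$. For every $y$,
$$\|(A+2\nu I)y\|^2-\|Ay\|^2=4\nu\langle(H+\nu I)y,y\rangle\ge0,$$
so $\|B\|\le1$. Also $B^{-1}=I+2\nu A^{-1}$. Hence the singular values of $B$ lie in $[1/(1+2\nu),1]$.

Take $p_m$ from (2.2) for these bounds, with $m=\lceil(1+\nu)\log(8/\varepsilon)\rceil$. Since $Bx=(A+2\nu I)^{-1}b$, the vector
$$p_m(B^*B)B^*(A+2\nu I)^{-1}b$$
is within $\varepsilon\|x\|/4$ of $x$. It requires $2m$ successive solves with $A+2\nu I$ or its adjoint. Both have Hermitian part at least $\nu I$. By Lemma 2.1 each solve takes one round, and the total quadrature error can be kept below $\varepsilon\|x\|/4$. □

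## 3. The solution to Problem I: the lower bound

### 3.1. Two matrices with the same rotated spectral measures

Let $n\ge4$ be even. For $j=1,\dots,n$ put $\phi_j=2\pi j/n$ and $s_j=\cos\phi_j$. Choose unit vectors $g_j\in\mathbb R^2$ whose two entries have product $s_j/2$. Define
$$Z=\operatorname{diag}(e^{i\phi_j}),\quad v_1=\Bigl(\frac{1+e^{i\phi_j}}{\sqrt{2n}}\Bigr)_{j=1}^n,\qquad N=\bigoplus_{j=1}^n\begin{pmatrix}0&0\\2s_j&0\end{pmatrix},\quad v_2=\bigoplus_{j=1}^n\frac{g_j}{\sqrt n}.$$
Both $v_1$ and $v_2$ are unit vectors. On $X=\mathbb C^{3n}$ put
$$J=Z\oplus N,\qquad e=\frac{v_1\oplus v_2}{\sqrt2},\qquad f=\frac{v_1\oplus(-v_2)}{\sqrt2},$$
$$P=ee^*+ff^*=v_1v_1^*\oplus v_2v_2^*.$$

**Lemma 3.1.** (a) *If $\theta\in(2\pi/n)\mathbb Z$, then $\langle g(H_\theta(J))e,f\rangle=0$ for every function $g$.*

(b) *If $1/2\le a<1$ and $\gamma\ge0$, then $D=aI+J+\gamma P$ is invertible, and $\beta=\langle D^{-1}e,f\rangle$ satisfies*
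$$\frac{(1-a)^2}{4a^2(1+\gamma)^2}\le\beta\le\frac12. \tag{3.1}$$

**Proof.** (a) Shift the index $j$, and then cancel the sine terms by the symmetry $j\mapsto n-j$. This gives
$$\langle g(H_\theta(Z))v_1,v_1\rangle=\frac1n\sum_j(1+\cos\phi_j)\,g(\cos(\phi_j-\theta))=\frac1n\sum_j(1+s_j\cos\theta)\,g(s_j).$$
The $j$th block of $H_\theta(N)$ is $s_j$ times the involution $\left(\begin{smallmatrix}0&e^{i\theta}\\e^{-i\theta}&0\end{smallmatrix}\right)$, whose quadratic form at $g_j$ equals $s_j\cos\theta$. Therefore
$$\langle g(H_\theta(N))v_2,v_2\rangle=\frac1n\sum_j\sum_{\pm}\frac{1\pm s_j\cos\theta}{2}\,g(\pm s_j).$$
The two expressions agree, because $j\mapsto j+n/2$ changes the sign of $s_j$. Half their difference is $\langle g(H_\theta(J))e,f\rangle$.

(b) Expand $(a+u)^{-1}=\sum_{k\ge0}(-a)^ku^{-k-1}$ and average against $1+(u+\bar u)/2$ over the $n$th roots of unity. We obtain
$$m_1:=\langle(aI+Z)^{-1}v_1,v_1\rangle=\frac{1-2a^{n-1}+a^{n-2}}{2(1-a^n)}=\frac12+\frac{a^{n-2}(1-a)^2}{2(1-a^n)}.$$
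Since $N^2=0$ and $\langle Nv_2,v_2\rangle=n^{-1}\sum_js_j^2=1/2$, we also have
$$m_2:=\langle(aI+N)^{-1}v_2,v_2\rangle=\frac1a-\frac1{2a^2}=\frac12-\frac{(1-a)^2}{2a^2}.$$
Thus $0\le m_2\le m_1\le1$ and $m_1-m_2\ge(1-a)^2/(2a^2)$. The Sherman–Morrison formula, applied to each summand of $D$, shows that $D$ is invertible and that
$$\beta=\frac12\Bigl(\frac{m_1}{1+\gamma m_1}-\frac{m_2}{1+\gamma m_2}\Bigr)=\frac{m_1-m_2}{2(1+\gamma m_1)(1+\gamma m_2)}.$$
This gives (3.1). □

In the language of [10], part (a) says that two Wigner distributions have the same marginals in the grid directions. It is essential that (3.1) does not deteriorate as the grid is refined.

### 3.2. A chain that is crossed one block per round

**Lemma 3.2.** *Let $1\le\delta\le L$, $L\ge120$, and let $n\ge4$ be even. There is a number $q$ with $e^{-60000/\delta}\le q<1$ and the following property. For every $m$ there is a matrix $A_0\in\mathscr A$, acting on a sum $X_1\oplus\dots\oplus X_m$ of copies of $X$, such that:*

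(a) *for $\theta\in(2\pi/n)\mathbb Z$ and $k<m$, every function of $H_\theta(A_0)$ maps $X_1\oplus\dots\oplus X_k$ into $X_1\oplus\dots\oplus X_{k+1}$;*

(b) *the blocks of $A_0^{-1}e_1$ satisfy $x_k=q^{k-1}x_1$, where $e_1$ is the copy of $e$ in $X_1$.*

**Proof.** Let $e_k,f_k$ be the copies of $e,f$ in $X_k$. With $D$ as in Lemma 3.1 and $\Lambda,\lambda>0$, set
$$A_0=\Lambda\Bigl(\bigoplus_{k=1}^mD-\lambda\sum_{k=1}^{m-1}e_{k+1}f_k^*\Bigr). \tag{3.2}$$
Forward substitution gives $x_1=D^{-1}e/\Lambda$ and $x_{k+1}=\lambda\langle x_k,f\rangle D^{-1}e$. So (b) holds with $q=\lambda\beta$.

For (a), let $Y\subset X$ be the cyclic subspace of $H_\theta(J)$ generated by $e$. By Lemma 3.1(a), $f\perp Y$. Hence $Y$ is invariant under $P$, and so under $H_\theta(D)$. Let $Y_{k+1}$ be its copy in $X_{k+1}$, and consider
$$X_1\oplus\dots\oplus X_k\oplus Y_{k+1}.$$
The operators $e_{j+1}f_j^*$ and $f_je_{j+1}^*$ have their ranges in this subspace when $j\le k$, and vanish on it when $j>k$. The subspace is therefore invariant under $H_\theta(A_0)$, which proves (a).

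It remains to choose the parameters so that $A_0\in\mathscr A$.

*Case 1: $\delta\ge5400$.* Take
$$a=\tfrac12,\qquad \gamma=0,\qquad q=1-2700/\delta,\qquad \lambda=q/\beta,\qquad \Lambda=410/(1-q).$$
By (3.1), $\lambda\le4$. Also $\|D\|\le5/2$ and $\|D^{-1}\|\le10$. For $j\ge1$, the $j$th block subdiagonal of $\Lambda A_0^{-1}$ consists of the blocks $\lambda q^{j-1}D^{-1}ef^*D^{-1}$. Consequently
$$\Lambda\|A_0^{-1}\|\le10+\frac{400}{1-q}\le\Lambda,\qquad \|A_0\|\le6.5\,\Lambda\le\delta\le L.$$
So $A_0\in\mathscr A$. Since $q\ge1/2$, we have $q\ge e^{-2(1-q)}=e^{-5400/\delta}$.

*Case 2: $1\le\delta<5400$.* Take $a=35/36$, $\gamma=1/18$, $\lambda=1/9$ and $\Lambda=36$. By (3.1), $e^{-11}\le q\le1/18$, so $q\ge e^{-60000/\delta}$. Write $A_0=36B_1-I$, where
$$B_1=B_0+\frac{E}{18},\qquad B_0=\bigoplus_k(I+J),\qquad E=\mathbf P-2\sum_{k<m}e_{k+1}f_k^*,\qquad\mathbf P=\bigoplus_kP.$$
Here $\|E\|\le3$ and $E=\mathbf PE\mathbf P$, and (3.2) gives $\|A_0\|\le35+72+6\le L$.

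The Hermitian part of $B_0$ is positive semidefinite. So is that of $E$, which equals
$$e_1e_1^*+f_mf_m^*+\sum_{k<m}(e_{k+1}-f_k)(e_{k+1}-f_k)^*.$$
Hence $H_0(A_0)\succeq-I$.

To bound the smallest singular value, observe that for $y_1\in\mathbb C^n$ and $y_2\in\mathbb C^{2n}$,
$$\operatorname{Re}\langle(I+Z)y_1,y_1\rangle=\tfrac12\|(I+Z)y_1\|^2,\qquad |\langle y_1,v_1\rangle|\le\|(I+Z)y_1\|,\qquad \|y_2\|\le3\|(I+N)y_2\|.$$
It follows that, for every $y$,
$$\operatorname{Re}\langle B_0y,y\rangle\le3\|B_0y\|^2,\qquad \|\mathbf Py\|\le3\|B_0y\|.$$
Therefore $\|Ey\|/18\le\|B_0y\|/2$, so $\|B_0y\|\le2\|B_1y\|$, and
$$\operatorname{Re}\langle B_1y,y\rangle\le\Bigl(3+\frac{27}{18}\Bigr)\|B_0y\|^2\le18\|B_1y\|^2.$$
Finally,
$$\|A_0y\|^2=1296\|B_1y\|^2-72\operatorname{Re}\langle B_1y,y\rangle+\|y\|^2\ge\|y\|^2.$$
So $A_0\in\mathscr A$, even at the threshold $\delta=1$. □

### 3.3. Arbitrary methods

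**Theorem 3.1.** *If $\delta\ge1$, every method of accuracy $\varepsilon$ with $t$ rounds, randomized or not, satisfies*
$$t+1\ge\frac{\delta}{60000}\log\frac1{2\varepsilon}.$$

**Proof.** Let $\eta$ be the tolerance of the method, and put $\eta'=\min\{1/2,\eta/(8L)\}$. Choose an even $n\ge4$ with $\pi L/n\le\eta/2$. Take $q$ and $A_0$ from Lemma 3.2, with $m$ so large that $q^{2(m-t-1)}\le1/2$.

Let $d_0=3nm$, and let $U:\mathbb C^{d_0}\to\mathbb C^d$ be a uniformly distributed isometry. Put
$$A=UA_0U^*+(I-UU^*)\in\mathscr A,\qquad b=Ue_1,\qquad V_k=U(X_1\oplus\dots\oplus X_k).$$

*Ideal answers.* Consider a query $(\theta,g,v)$ of round $k$. Let $\theta'$ be a nearest point of $(2\pi/n)\mathbb Z$. Let $v'$ and $v''$ be the projections of $v$ on $V_k$ and on $V_{k+1}^\perp$. The *ideal answer* is
$$g(H_{\theta'}(A))v'+g(\cos\theta')v''. \tag{3.3}$$
By Lemma 3.2(a), it is determined by the query and by the restriction of $U$ to the first $k+1$ blocks.

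Run the method with ideal answers, and regard its output as a vector $v$ of round $t+1$. By induction, the vectors of round $k$ depend only on the method's random choices and on the restriction of $U$ to the first $k$ blocks. Conditionally on these data, $V_m\ominus V_k$ is a uniformly distributed subspace of $V_k^\perp$. So, with $v^\perp=v-v'$, the projection of $v^\perp$ on $V_m\ominus V_k$ has expected squared norm at most $(d_0/d)\|v^\perp\|^2$.

The number of queries is bounded independently of $d$. By Markov's inequality, for large $d$ the following event has probability at least $0.9$: *all these projections have norm at most $\eta'\|v^\perp\|$.* Assume that it occurs.

*The ideal answers are admissible.* Put $\tilde v=v'+v''$, so that $\|\tilde v-v\|\le\eta'\|v\|$. Write $v''=w+w'$ with $w\in V_m^\perp$ and $w'\in V_m\ominus V_{k+1}$. Then
$$\|w'\|\le\eta'\|v^\perp\|,\qquad \|w\|\ge\sqrt{1-\eta'^2}\,\|v^\perp\|.$$
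Hence there is a unitary plane rotation $\Omega$, with $\|\Omega-I\|\le2\eta'$, that fixes $V_{k+1}$ pointwise and carries a multiple of $w$ to $v''$. The matrix $\tilde H=\Omega H_{\theta'}(A)\Omega^*$ satisfies
$$\|\tilde H-H_\theta\|\le\pi L/n+4\eta'L\le\eta.$$
Since $H_{\theta'}(A)w=(\cos\theta')w$ and the first term of (3.3) lies in $V_{k+1}$, the vector $g(\tilde H)\tilde v$ equals (3.3).

*The output is inaccurate.* Let $x^\perp$ and $\hat x^\perp$ be the components of $x$ and $\hat x$ orthogonal to $V_{t+1}$. By Lemma 3.2(b) and the choice of $m$,
$$\|x^\perp\|^2\ge\tfrac12q^{2(t+1)}\|x\|^2.$$
Also $x^\perp\in V_m\ominus V_{t+1}$, so $|\langle x^\perp,\hat x^\perp\rangle|\le\frac12\|x^\perp\|\,\|\hat x^\perp\|$. Therefore
$$\|x-\hat x\|\ge\tfrac{\sqrt3}{2}\|x^\perp\|>\tfrac12q^{t+1}\|x\|.$$

Now adopt the rule that gives the ideal answer whenever it is admissible, and the exact answer otherwise. By averaging, there is a fixed $U$ for which the last inequality holds with probability at least $0.9$. Hence $\varepsilon\ge q^{t+1}/2$, and the bound on $q$ completes the proof. □

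Since $t\ge1$ and $\varepsilon\le1/4$, Theorems 2.1, 2.2 and 3.1 prove Theorem 1.1(i). They also give the lower bound in (iii), because $Q_{\rm ran}\ge R$.

The obstruction is not confined to Hermitian solves.

**Corollary 3.1.** *Let $\delta\ge1$, and enlarge Definition* 1.3 *as follows. The method fixes $\mu>0$ and may also submit a vector $v$ together with a matrix*
$$M=\alpha A+\beta A^*+\gamma I,\qquad |\alpha|,|\beta|,|\gamma|\le1,$$
*specified by its coefficients. If $H_0(M)\succeq\mu I$, it receives a vector $y$ with $\|My-v\|\le\eta\|v\|$. Otherwise it receives an arbitrary vector. Then the least number of rounds and the least number of queries, deterministic or randomized, are all $\Theta(\nu\log(1/\varepsilon))$.*

**Proof.** By Lemma 2.1, each new query can be answered within one round by a bounded number of old queries of sufficiently small tolerance. So Theorem 3.1 still applies. The method in the proof of Theorem 2.2 uses $O(\nu\log(1/\varepsilon))$ new queries. □

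## 4. The solution to Problem II for deterministic methods

We first show that a single splitting, used as a preconditioner for the normal equations, gives the upper bound in Theorem 1.1(ii).

**Theorem 4.1.** *Let $A\in\mathscr A$ and $r=2\sqrt{L\nu}$. The singular values of*
$$T=2r(rI+H)^{-1}A(rI+iK)^{-1}$$
*lie in $[2/(5r),4]$. Consequently $Q_{\rm det}=O(\sqrt{L\nu}\,\log(L/\varepsilon))$.*

**Proof.** As in [2], $I-T$ is a product of two Cayley transforms:
$$I-T=(rI+H)^{-1}(rI-H)\cdot(rI-iK)(rI+iK)^{-1}.$$
The second factor is unitary. The first has norm at most $3$, because $H\succeq-(r/2)I$. So $\|T\|\le4$.

Put $G=H+\nu I$, so that $0\preceq G\preceq2LI$. For every $y$,
$$\|G^{1/2}y\|^2=\operatorname{Re}\langle Ay,y\rangle+\nu\|y\|^2\le2\nu\|Ay\|^2. \tag{4.1}$$
The same holds for $A^*$. Hence $G^{1/2}A^{-1}$ and $A^{-1}G^{1/2}$ have norms at most $\sqrt{2\nu}$.

Next let $y=A^{-1}G^{1/2}u$ with $\|u\|=1$. The equality in (4.1) gives $\|G^{1/2}y\|^2\le\|G^{1/2}y\|+2\nu^2$, so $\|G^{1/2}y\|\le2\nu$. We conclude that
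$$\|GA^{-1}\|\le r,\qquad\|A^{-1}G\|\le r,\qquad\|GA^{-1}G\|\le r^2.$$
Since $rI+iK=A+(r+\nu)I-G$, we have
$$2rT^{-1}=rI+H+\bigl((r+\nu)I-G\bigr)A^{-1}\bigl((r-\nu)I+G\bigr).$$
The norm of the right-hand side is at most $r+L+4r^2\le5r^2$.

The vector $y=(rI+iK)x$ solves $Ty=2r(rI+H)^{-1}b$. By (2.2), the polynomial $p_m(T^*T)T^*$ recovers $y$ to relative error $\varepsilon/(4L)$ with $m=O(r\log(L/\varepsilon))$. Each product with $T$ or $T^*$ costs two solves. Passing from $y$ to $x$ multiplies the relative error by at most $(r+L)/r\le2L$. □

Changing the rotation deterministically cannot improve this order when $\varepsilon\le1/L$.

**Theorem 4.2.** *If a deterministic method reaches relative error $\varepsilon$ on $\mathscr A$ from $Q$ exact answers, then*
$$Q+1\ge\frac{\sqrt{L\nu}}{70}\log\frac1{4\varepsilon}.$$

**Proof.** *A decay factor.* Put $h=L/20\ge6$, $\delta'=\delta/20\le h$ and $\zeta=-\delta'+6i$. Let $\lambda$ be the root of
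$$\lambda+\lambda^{-1}=2+\zeta/h$$
with $|\lambda|=e^{-\tau}<1$. Taking imaginary parts shows that $\operatorname{Im}\lambda<0$. The point $\lambda+\lambda^{-1}$ lies on the ellipse with foci $\pm2$ and major axis $4\cosh\tau$. Hence
$$4h\cosh\tau=|\zeta|+|4h+\zeta|\le4h+\min\{6,18/\delta'\}+6/h\le4h+480/\nu.$$
It follows that $\tau\le70/\sqrt{L\nu}$.

*A family of matrices.* Let $u_0,\dots,u_{2m}$ be orthonormal, and write $\Delta_{jk}=(u_j-u_k)(u_j-u_k)^*$. Let $\rho_1,\dots,\rho_m$ satisfy $|\rho_k|=1$ and $\operatorname{Re}\rho_k\ge0$. On the span of the $u_j$ define
$$A_0=\sum_{k=1}^m\Bigl(\frac{2h}{\rho_k}\Delta_{2k-2,2k-1}+\frac{2h}{2-\rho_k}\Delta_{2k-1,2k}\Bigr)+\zeta\sum_{k=0}^mu_{2k}u_{2k}^*+h(1-\lambda)u_{2m}u_{2m}^*.$$
All coefficients except $\zeta$ have nonnegative real parts, so $H_0(A_0)\succeq-\delta I$. Also $\|A_0\|\le10h+|\zeta|\le L$.

Eliminate the odd coordinates. Their pivots $4h/(\rho_k(2-\rho_k))$ have modulus at least $4h/3$. The Schur complement on the even coordinates is
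$$\Sigma=h\sum_{k=1}^m\Delta_{2k-2,2k}+\zeta I+h(1-\lambda)u_{2m}u_{2m}^*,$$
whatever the $\rho_k$ are. Since $H_{\pi/2}(\Sigma)\succeq6I$, we have $\|\Sigma^{-1}\|\le1/6$.

Let $\Pi$ be the bidiagonal matrix that assigns to coordinate $2k-1$ the combination of its two neighbours with weights $(2-\rho_k)/2$ and $\rho_k/2$. Then $\|\Pi\|\le2$. The block inverse formula gives
$$\|A_0^{-1}\|\le(1+\|\Pi\|^2)\|\Sigma^{-1}\|+\frac3{4h}\le\frac56+\frac18<1.$$
Thus $A=A_0\oplus I$ belongs to $\mathscr A$.

The vector $(\lambda^k)_{k=0}^m$ is annihilated by all rows of $\Sigma$ but the first. So for $b=u_0$ the solution has coordinates $x_{2k}=\lambda^kx_0$, and $\|x\|^2\le5\sum_k|x_{2k}|^2$. Fix $m>Q$ so large that
$$\sum_{k>Q}|x_{2k}|^2\ge\tfrac1{10}\,e^{-2\tau(Q+1)}\|x\|^2. \tag{4.2}$$

*The adversary.* Work in dimension $2m+Q+2$. Before the $k$th query, suppose that $u_0,\dots,u_{2k-2}$ and $\rho_1,\dots,\rho_{k-1}$ have been fixed. On receiving $(\theta,g,v)$, choose $\rho_k=\pm ie^{-i\theta}$ with $\operatorname{Re}\rho_k\ge0$.

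The term $\Delta_{2k-2,2k-1}$ then disappears from $H_\theta(A)$. So the span of $u_0,\dots,u_{2k-2}$ is invariant under $H_\theta(A)$, and the restriction to it is already determined. Let $v'$ be the projection of $v$ on this span, and answer
$$g(H_\theta)v'+g(\cos\theta)(v-v').$$
Choose $u_{2k-1}$ and $u_{2k}$ orthogonal to all earlier $u_j$ and to all vectors queried so far.

After the last query, choose the remaining $u_j$ in the same way and also orthogonal to the output. Set the remaining $\rho_k$ equal to $1$. All the answers are exact for the resulting $A$, and (4.2) gives $\|x-\hat x\|\ge e^{-\tau(Q+1)}\|x\|/4$. □

For $\varepsilon\le1/L$, Theorems 4.1 and 4.2 prove Theorem 1.1(ii).

## 5. The algorithm with random rotations

Sampling (2.1) gives a vector with a small error, but its residual may be large. This prevents iterative refinement. We correct the residual recursively, using larger shifts.

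Keep $G=H+\nu I$, and put $M_s=sI+G+iK$. Let
$$a=\bigl\lceil e^{\sqrt{\log L}}\bigr\rceil,\qquad \xi=\frac1{2a},\qquad s_j=\nu a^j,$$
and let $\ell$ be the least index with $s_\ell\ge4aL$. Note that $M_{s_0}=A+2\nu I$. For a random vector write $\|y\|_{\rm rms}=(\mathbb E\|y\|^2)^{1/2}$.

**The Algorithm** (computes $\Phi_jv$, an approximation to $M_{s_j}^{-1}v$)

*Step* 1. If $j=\ell$, return $(s_\ell I+iK)^{-1}v$. Otherwise put $s=s_j$ and $s'=s_{j+1}$.

*Step* 2. Draw $\xi^{-4}$ independent standard Cauchy variables $t$. Let $y$ be the mean of the vectors $(sI+i(K+tG))^{-1}v$. (This amounts to drawing the rotation angles uniformly.)

*Step* 3. Put $w=v+(s'-s)y$.

*Step* 4. With independent copies $\Phi,\Phi'$ of $\Phi_{j+1}$, return $z=\Phi w+\Phi'(w-M_{s'}\Phi w)$.

**Lemma 5.1.** *For all $j$ and $v$ we have $\|v-M_{s_j}\Phi_jv\|_{\rm rms}\le\xi\|v\|$. One application of $\Phi_0$ costs $e^{O(\sqrt{\log L})}$ queries.*

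**Proof.** For $j=\ell$ the residual has norm at most $\|G\|\,\|v\|/s_\ell\le\xi\|v\|$.

Let $j<\ell$, assume the claim for $j+1$, and put $u=M_s^{-1}v$. By Lemma 2.1, each sample in Step 2 has mean $u$ and norm at most $\|v\|/s$. Hence
$$\|u-y\|_{\rm rms}\le\xi^2\|v\|/s,\qquad \|w\|\le a\|v\|.$$
Two applications of the induction hypothesis give $\|w-M_{s'}z\|_{\rm rms}\le\xi^2a\|v\|$. Since $M_{s'}u=v+(s'-s)u$, we have
$$v-M_sz=M_sM_{s'}^{-1}\bigl((s'-s)(u-y)+(w-M_{s'}z)\bigr).$$
Here $\|M_sM_{s'}^{-1}\|\le1$, because $M_s$ has positive definite Hermitian part and $M_{s'}=M_s+(s'-s)I$. So the root mean square of the residual is at most $2a\xi^2\|v\|=\xi\|v\|$.

The costs satisfy $Q_\ell=1$ and $Q_j\le16a^4+2+2Q_{j+1}$. Thus $Q_0\le2^\ell(16a^4+3)$, where $\ell\le2+\log(4L)/\log a$. □

**Theorem 5.1.** $Q_{\rm ran}\le\nu\,e^{O(\sqrt{\log L})}\log(1/\varepsilon)$.

**Proof.** By Lemma 5.1, $k$ steps of iterative refinement with fresh copies of $\Phi_0$ compute $(A+2\nu I)^{-1}v$ with root mean square error at most $2^{-k}\|v\|/\nu$. The same holds for $A^*$, since $A^*\in\mathscr A$ and $H_\theta(A^*)=H_{-\theta}(A)$.

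Let $B$ be as in (2.3), and take $p_m$ as in Theorem 2.2, now with $m=\lceil3(1+\nu)\rceil$. By (2.2), the matrix
$$\Psi_0=(A+2\nu I)^{-1}p_m(B^*B)B^*$$
satisfies $\|I-A\Psi_0\|=\|I-Bp_m(B^*B)B^*\|\le1/4$.

Map the interval $[(1+2\nu)^{-2},1]$ affinely onto $[-1,1]$, and let $Y$ be the image of $B^*B$. On that interval $|p_m|\le2(1+2\nu)^2$. Hence
$$p_m(B^*B)=\sum_{j<m}c_jT_j(Y),\qquad |c_j|=O(\nu^2),$$
where the $T_j$ are the Chebyshev polynomials.

Evaluate $\Psi_0v$ by the three-term recurrence, replacing each inverse by $k$ refinement steps, and call the result $\Psi v$. Each product with $Y$ then has an error of $O(2^{-k})$ times its input, in root mean square. An error made at one step is propagated by a Chebyshev polynomial of the second kind in $Y$, whose norm is at most $m$.

If $m^22^{-k}$ is small enough, induction on $j$ shows that each computed vector $T_j(Y)B^*v$ has root mean square error $O(m^22^{-k})\|v\|$. Therefore
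$$\|A(\Psi-\Psi_0)v\|_{\rm rms}=O(L\nu^2m^32^{-k})\|v\|.$$
Since $\nu\le L$, some $k=O(\log L)$ gives $\|v-A\Psi v\|_{\rm rms}\le\|v\|/2$. One application of $\Psi$ then costs $\nu e^{O(\sqrt{\log L})}$ queries.

After $j$ steps of refinement with fresh copies of $\Psi$,
$$\|x-\hat x\|_{\rm rms}\le2^{-j}\|b\|\le2^{-j}L\|x\|.$$
Take $j=\lceil\log_2(4L/\varepsilon)\rceil$. By Markov's inequality the relative error is at most $\varepsilon/2$ with probability at least $3/4$. The factor $\log L$ is absorbed in the exponential. □

This completes the proof of Theorem 1.1.

## 6. Concluding remarks

(i) The threshold has a geometric meaning. The disk $|z|<\sigma$ contains no eigenvalue of $A$. If $\delta<\sigma$, this disk overlaps the half-plane $\operatorname{Re}z<-\delta$, where (2.1) supplies the resolvent, and analytic continuation reaches the origin. If $\delta\ge\sigma$, eigenvalues can surround the disk, as those of the unitary summand do in Section 3.

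(ii) Corollary 3.1 covers extrapolated Cayley transforms $(I+\omega A)^{-1}(I-\omega A)$ whose poles $-1/\omega$ are separated from $W(A)$ by known lines with a fixed margin. It likewise covers shifted preconditioners of the kind used in [6], when the shift makes them definite with such a margin. It does not cover preconditioners built from the entries of $A$. All our lower bounds concern the worst case over $\mathscr A$.

(iii) The tolerance $\eta$ in Theorem 3.1 may be arbitrarily small and does not enter the bound, but the proof needs it. The matrix $(\alpha H+\beta K+zI)^{-1}$ is rational in $(\alpha,\beta,z)$. So a linear functional that annihilates all rotated solves also annihilates $A^{-1}$, and no finite matrix can behave as in Lemma 3.1 for all angles at once. By the Note in Section 1, the bound does apply to exact linear recurrences with prescribed coefficients and nonreal shifts, with $2\varepsilon$ in place of $\varepsilon$. We have not proved it for adaptive methods that depend on exact answers.

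(iv) The rounds in Section 2 contain many solves, as Theorem 4.2 shows they must. We have not tried to optimize the absolute constants. For $\delta\ge\sigma$, the bounds on $Q_{\rm ran}$ differ by the factor $e^{O(\sqrt{\log\kappa})}$, and we leave its exact order open.
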